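\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\tO}{\tilde{\mathcal{O}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\op}{\mathrm{op}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}

\title{Kernel and Graph Neural Bandits with an Optimization Oracle}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

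\begin{abstract}
We study kernelized bandits on domains $\cG$ that are too large to enumerate, such as all molecules of a given size. The learner reaches the domain only through an oracle that maximizes a known reward function. We determine the minimax regret of polynomial-time learners in this model. Up to factors logarithmic in the horizon $T$, it equals $\min\{T,\sqrt{T\gamma_T\log|\cG|}\}$, where $\gamma_T$ is the maximum information gain. The upper bound holds even for adversarial rewards and is independent of the feature dimension. It comes from a new algorithm whose potential is the Wills functional of convex geometry. The lower bound shows that the classical guarantee $\gamma_T\sqrt T$ cannot be attained efficiently. In fact, unless $\mathsf{NP}=\mathsf{RP}$, there are explicit domains on which every reward function is easy to maximize, $\gamma_T\le\log T$, and every polynomial-time learner has linear regret. Graph neural tangent kernels escape this obstruction. For them we obtain the known regret exponent without enumerating the domain, and sublinear regret for any number of graphs and nodes.
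\end{abstract}

\section{Introduction}

Kernelized and neural bandit algorithms can find a good action after evaluating a tiny fraction of the domain. Their regret is governed by the maximum information gain $\gamma_T$, through two standard bounds. The bound $\gamma_T\sqrt T$ holds on any domain \cite{srinivas,chowdhury}, and the bound $\sqrt{T\gamma_T\log|\cG|}$ holds on a finite domain $\cG$ \cite{valko,li}. Both suggest that exponentially large domains are within reach.

Molecule design is a natural test of this suggestion. Kassraie, Krause and Bogunovic \cite{kkb} model the reward of a graph with a graph neural network (GNN), and prove the second bound for the graph neural tangent kernel (GNTK). Their algorithm, however, computes an uncertainty estimate for every graph in every round, and requires a network of width polynomial in $|\cG|$. The number of molecules with $N$ atoms is exponential in $N$. On such a domain we may be able to maximize a given reward model, by dynamic or integer programming, but maximizing an uncertainty estimate is a different and often much harder task.

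This paper asks what regret is possible in polynomial time if maximizing a known reward is all that the learner can do. We answer the question up to logarithmic factors. The bound $\sqrt{T\gamma_T\log|\cG|}$ can always be attained (Section~\ref{sec:upper}). It cannot be improved, even when $\gamma_T\sqrt T$ is far smaller (Section~\ref{sec:lower}).

\textbf{Related Work.}
The algorithms of \cite{valko,li,kkb} attain $\sqrt{T\gamma_T\log|\cG|}$ for a fixed reward, and Ma and Scarlett \cite{ma} prove a general lower bound of order $\sqrt{T\gamma_T}$ up to logarithms. Zhang et al.\ \cite{zhang} and Iwazaki \cite{iwazaki} recently extended the upper bound to adversarial rewards. Their methods keep a weight for each action. The cost per round in \cite{zhang} is cubic in $|\cG|$, and reducing it to linear is left open there. Thompson sampling from a Gaussian process needs only a maximization oracle, but its guarantee in \cite{chowdhury} is $\gamma_T\sqrt{T\log|\cG|}$, which is vacuous for the GNTK. The graph neural version in \cite{wu} scores each available graph separately.

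Efficient algorithms are much better understood for linear bandits \cite{abernethy,hazankarnin,ito,wagenmaker,maiti,wei,gopalan}. Their regret grows with the dimension, which in our setting may exceed $T$. One can truncate the kernel, as in \cite{takemori}. Keeping $\mathcal O(\gamma_T)$ dimensions leaves an error of order $\sqrt{\gamma_T/T}$, which generic bounds for misspecified bandits amplify by the square root of the dimension \cite{lsw}. This leads back to $\gamma_T\sqrt T$. Moreover, our lower bound implies that the truncation cannot in general be found efficiently.

Our potential is a dimension-free relative of the entropic barrier \cite{bubeckeldan}. It is built from the Wills functional \cite{hadwiger,vitale}, which Mourtada \cite{mourtada} identified with the minimax regret of Gaussian sequential probability assignment. Our estimator starts from the one-point estimator of \cite{abernethy}. The idea of cancelling a bias that is measured in a local norm appears in \cite{lee,zimmert}. The analysis uses results on log-concave measures due to Eldan, Klartag and Lehec \cite{eldanlehec,klartag,klartaglehec}.

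The lower bounds adapt the classical observation that an oracle can miss a long spike on a round body \cite{barany,brieden}. The encoding of witnesses by list-decodable codes follows \cite{kumar}. Hazan and Koren \cite{hazankoren} prove oracle lower bounds for unstructured expert problems. Dani et al.\ \cite{dani} note that maximizing an upper confidence bound can be NP-hard. That concerns one selection rule, whereas our hardness result covers every learner.

\textbf{Main Contributions.}
We give an oracle-efficient algorithm whose regret against adversarial rewards is controlled by the Wills functional of the domain (Theorem~\ref{thm:main}). For every kernel this regret is $\tO(\sqrt{T\gamma_T\log|\cG|})$ (Corollary~\ref{cor:main}). We prove a matching lower bound for oracle-efficient learners (Theorem~\ref{thm:oracle}), and a separation between $\tO(\sqrt T)$ and $\Omega(T)$ that involves no black box (Theorem~\ref{thm:np}). Over domains of unrestricted size, the growth rate $\gamma_T\approx\sqrt T$ turns out to be the threshold for efficient learning (Corollary~\ref{cor:threshold}). For GNN bandits we replace every polynomial dependence on $|\cG|$ in \cite{kkb} by a polylogarithmic one (Theorem~\ref{thm:gnn}). Table~\ref{tab:summary} compares the general bounds.

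\begin{table}[t]
\centering
\begin{tabular}{llll}
\toprule
\textbf{Method} & \textbf{Regret} & \textbf{Rewards} & \textbf{Oracle-efficient}\\
\midrule
GP-UCB \cite{srinivas,chowdhury} & $\gamma_T\sqrt T$ & fixed & no\\
Elimination \cite{valko,li,kkb} & $\sqrt{T\gamma_T\log|\cG|}$ & fixed & no\\
Exponential weights \cite{zhang,iwazaki} & $\sqrt{T\gamma_T\log|\cG|}$ & adversarial & no\\
Thompson sampling \cite{chowdhury} & $\gamma_T\sqrt{T\log|\cG|}$ & fixed & yes\\
\midrule
Upper bound (Corollary~\ref{cor:main}) & $\sqrt{T\gamma_T\log|\cG|}$ & adversarial & yes\\
Lower bound (Theorem~\ref{thm:oracle}) & $\sqrt{T\gamma_T\log|\cG|}$ & fixed & all such learners\\
\bottomrule
\end{tabular}
\caption{Regret for general kernels, up to powers of $\log T$. Every entry is capped at $T$.}
\label{tab:summary}
\end{table}

\section{Problem Statement}\label{sec:problem}

In round $t=1,\dots,T$, where $T\ge3$, the learner picks $G_t\in\cG$ and sees $y_t=f_t(G_t)+\epsilon_t$. The noise is conditionally centered and $1$-sub-Gaussian. The function $f_t$ may depend on everything that happened before round $t$. We measure performance by
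\[
R_T=\max_{G^*\in\cG}\ \E\sum_{t=1}^T\big(f_t(G^*)-f_t(G_t)\big).
\]
The stochastic problem of \cite{kkb} is the case $f_1=\dots=f_T$. Throughout, $\|\cdot\|$ is the Euclidean norm, $\|x\|_A^2=x^\top Ax$, and $\tO$ hides powers of $\log T$ only. The letters $c,C$ denote positive constants, universal unless stated otherwise.

\textbf{Graph Domain.}
The domain is any finite set with $|\cG|\le K$, where $K\ge2$ is known, and we write $\kappa=\log(2K)$. We call its elements graphs, although only Section~\ref{sec:gnn} uses graph structure.

\textbf{Reward Model.}
Each $f_t$ has norm at most $1$ in the reproducing kernel Hilbert space (RKHS) of a kernel $k$ with $k(G,G)\le1$. Other norm and noise bounds are handled by rescaling. The kernel is presented through a computable feature map $\phi:\cG\to\R^D$ such that
\begin{equation}\label{eq:features}
\|\phi(G)\|\le1,\qquad |k(G,G')-\ip{\phi(G)}{\phi(G')}|\le T^{-4}\qquad\text{for all }G,G'\in\cG.
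\end{equation}
We call the features \emph{exact} if the error is zero. For stationary kernels, random Fourier features \cite{rahimi} satisfy \eqref{eq:features} with high probability for $D=\mathrm{poly}(T)\,\kappa$, by Hoeffding's inequality. For the GNTK we will use the gradient of a network. The dimension $D$ affects our running time but not our regret.

\textbf{Optimization Oracle.}
Given $q\in\R^D$ with $\|q\|\le1$ and a tolerance $\varepsilon>0$, the oracle returns $G\in\cG$ with
\[
\ip{q}{\phi(G)}\ge\max_{G'\in\cG}\ip{q}{\phi(G')}-\varepsilon .
\]
It may be randomized but keeps no state between calls. The learner has no other access to $\cG$, and plays only graphs that the oracle has returned. A procedure is \emph{oracle-efficient} if its number of oracle calls, its number of other operations, and $1/\varepsilon$ are all polynomial in $T$ and $D$. We count real arithmetic and Gaussian sampling at unit cost.

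Some such oracle is necessary. If we simulate a learner on the reward $\ip{q}{\phi(\cdot)}$ and keep the best graph it plays, the expected optimization error is at most $R_T/T$.

\section{The Wills Functional}\label{sec:wills}

For a compact convex set $P\subset\R^D$, the logarithmic Wills functional is
\[
\cW(P)=\log\Big[(2\pi)^{-D/2}\int_{\R^D}e^{-\dist(z,P)^2/2}\,dz\Big].
\]
We apply it to $P_s=s\conv\phi(\cG)$, where $s\ge1$ is a resolution chosen by the learner. It will serve as the dimension of the domain at that resolution. Below, $\Pi_E$ is the orthogonal projection onto a subspace $E$, and $g$ is a standard Gaussian vector. The proofs for this section are in Appendix~\ref{app:wills}.

\begin{proposition}\label{prop:split}
The functional $\cW$ is monotone under inclusion. For every subspace $E$ we have $\cW(\Pi_EP)\le\cW(P)$, where the left side is computed in $E$, and
\[
\cW(P_s)\le\dim(E)\log(1+s)+s\,\E\max_{G\in\cG}\ip{g}{\Pi_{E^\perp}\phi(G)}.
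\]
\end{proposition}

\textbf{Tilted Measures.}
The state of our algorithm is a vector $v\in\R^D$ that accumulates reward estimates. It defines
\[
V_v(z)=\min_{u\in P_s}\Big\{\tfrac12\|z-u\|^2-\ip vu\Big\},\qquad
\Phi(v)=\log\Big[(2\pi)^{-D/2}\int e^{-V_v(z)}\,dz\Big],
\]
so that $\Phi(0)=\cW(P_s)$. The minimizer $u_v(z)$ is the Euclidean projection of $z+v$ onto $P_s$. The function $V_v$ is convex, so the probability density $\pi_v\propto e^{-V_v}$ is log-concave. We denote its mean by $\mu_v$ and its covariance by $\Sigma_v$.

\begin{proposition}\label{prop:local}
There is a constant $c_0\in(0,1]$ such that the following hold for every $v$.
\begin{enumerate}
\item[(a)] $\Phi$ is convex and $s$-Lipschitz, and $\Phi(v)\ge\ip vx$ for all $x\in P_s$.
\item[(b)] $\Sigma_v\succeq I$, and $\E[(Z-\mu_v)\,u_v(Z)^\top]=\Sigma_v-I$ for $Z\sim\pi_v$.
\item[(c)] $\Phi(v+\Delta)\le\Phi(v)+\ip{\mu_v}{\Delta}+\|\Delta\|^2_{\Sigma_v}$ whenever $\|\Delta\|_{\Sigma_v}\le c_0$.
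\item[(d)] $c_0\|x-\mu_v\|_{\Sigma_v^{-1}}\le1+\Phi(v)-\ip vx$ for all $x\in P_s$.
\end{enumerate}
\end{proposition}

Part (d) bounds the distance to any comparator by the quantity $\Phi(v)-\ip vx$ that the regret analysis tracks. This is what allows us to use biased estimates. The next result shows that, whatever the tilt, few directions need to be estimated at all.

\begin{proposition}\label{prop:rank}
There is a constant $\tau\ge1$ such that, for every $v$, at most $\cW(P_s)$ eigenvalues of $\Sigma_v$ exceed $\tau$.
\end{proposition}

\section{Oracle-Efficient Bandits}\label{sec:upper}

We first compare the Wills functional with the information gain. We then construct the reward estimator, which takes the place of confidence sets, and finally state the algorithm and its guarantees.

\subsection{Information Gain}

The maximum information gain after $n$ observations is
\[
\gamma_n=\max_{G_1,\dots,G_n\in\cG}\tfrac12\log\det\big(I+[k(G_i,G_j)]_{i,j\le n}\big).
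\]
Let $\hat\gamma_n$ be the same quantity for the kernel $\ip{\phi(\cdot)}{\phi(\cdot)}$. Condition \eqref{eq:features} gives $\hat\gamma_n\le\gamma_n+1$ for $n\le T$. This and the following bound are proved in Appendix~\ref{app:gain}.

\begin{proposition}\label{prop:gain}
For every $n\ge1$ there is a subspace $E_n$ with $\dim E_n\le3\hat\gamma_n$ and $\dist(\phi(G),E_n)^2\le6\hat\gamma_n/n$ for all $G\in\cG$. Consequently,
\[
\cW(P_s)\le3\hat\gamma_n\log(1+s)+s\sqrt{12\,\hat\gamma_n\kappa/n}.
\]
\end{proposition}

The subspace appears only in the analysis. The algorithm never computes it.

\subsection{Reward Estimators}

Fix $s\in[1,T]$ and a number $w\ge\max\{1,\cW(P_s)\}$. For a large constant $C_1\ge1$, set
\[
r=C_1\log^2T\,\sqrt{\min\{w,\kappa\}}.
\]

\begin{theorem}[Reward Estimator]\label{thm:design}
Let $w\le T$ and $\|v\|\le T$. There is an oracle-efficient procedure $\textsc{Design}(v)$ that returns graphs $G^1,\dots,G^J$ and vectors $a_1,\dots,a_J$ with $\|a_j\|\le2r$. With probability at least $1-T^{-2}$, the points $x_j=s\phi(G^j)$ satisfy
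\begin{equation}\label{eq:design}
\Big\|\frac1J\sum_jx_j-\mu_v\Big\|\le2,\qquad
\max_j\|a_j\|_{\Sigma_v}\le3r,\qquad
\Big\|\Sigma_v^{1/2}\Big(I-\frac1J\sum_ja_jx_j^\top\Big)\Big\|_\op\le C_2,
\end{equation}
where $C_2$ is a constant.
\end{theorem}

Suppose that the learner plays a uniformly random $G^j$ and multiplies the observation by $a_j$. The second condition bounds the size of this estimate, and the third bounds its bias.

To construct the graphs, we draw $Z\sim\pi_v$ and round $u_v(Z)$ at random to a graph. The one-point estimator based on $Z$ has squared size about $D$. However, the reward depends on $Z$ only through the graph played, so we may replace the estimator by its conditional expectation given that graph. After discarding the directions in which $\Sigma_v$ is small, this reduces the squared size to about $\min\{w,\log|\cG|\}$. The conditional expectation may be hard to compute. We use it only to show that a convex program has a good solution. Appendix~\ref{app:design} contains the proof.

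\subsection{Bandit Optimization with an Oracle}

Algorithm~\ref{alg:main} adds the estimate to $v$ and then shrinks $v$ slightly. By Proposition~\ref{prop:local}(d), the shrinkage pays for the bias.

\begin{algorithm}[ht]
\caption{Wills Bandit}\label{alg:main}
\DontPrintSemicolon
\KwIn{$T$, $s$, $w$, $\kappa$}
Set $\eta=\sqrt{w/T}/r$ and $\beta=C_3\eta/s$, where $C_3=4+(C_2+6)/c_0$. Set $v_1=0$.\;
\For{$t=1,\dots,T$}{
$(G^j,a_j)_{j\le J}\leftarrow\textsc{Design}(v_t)$\;
Draw $j$ uniformly from $\{1,\dots,J\}$, play $G_t=G^j$, and observe $y_t$.\;
Let $\bar y_t$ be $y_t$ clipped to $[-4\sqrt{\log T},\,4\sqrt{\log T}]$.\;
$v_{t+1}\leftarrow(v_t+\eta\,\bar y_t\,a_j)/(1+\beta)$\;
}
\end{algorithm}

If $r>T$ or $12\sqrt{w\log(T)/T}>c_0$, the bound below is trivial, and we let the algorithm play an arbitrary graph throughout.

\begin{theorem}[Regret Bound]\label{thm:main}
For $s\in[1,T]$ and $w\ge\max\{1,\cW(P_s)\}$, Algorithm~\ref{alg:main} is oracle-efficient and satisfies
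\[
R_T\le C\Big(\frac{Tw}{s}+\log^2T\,\sqrt{Tw\min\{w,\kappa\}}\Big).
\]
\end{theorem}

\begin{corollary}\label{cor:main}
Given any $\Gamma\ge\max\{1,\gamma_T\}$, an oracle-efficient learner attains
\[
R_T\le C\sqrt{T\,\Gamma\log(2K)}\;\log^{5/2}T .
\]
\end{corollary}

Both statements are proved in Appendix~\ref{app:regret}. There is no additive term in $D$ or in higher powers of $\gamma_T$. This matters for neural kernels, whose information gain is close to linear in $T$.

\subsection{Graph Neural Networks}\label{sec:gnn}

We now take the model of \cite{kkb}. A graph has $N$ nodes, and $\bar h_{G,j}\in\mathbb S^{d-1}$ is the normalized sum of the features of node $j$ and its neighbors. The GNN averages a fully connected ReLU network over these vectors:
\[
f_{\rm GNN}(G;\vartheta)=\frac1N\sum_jf_{\rm NN}(\bar h_{G,j};\vartheta).
\]
The network has $L$ hidden layers of width $m$ and Gaussian initial weights $\vartheta^0$, scaled as in \cite{kkb}. Its limiting tangent kernel is
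\[
k_{\rm GNN}(G,G')=\frac1{N^2}\sum_{j,j'}k_{\rm NN}(\bar h_{G,j},\bar h_{G',j'}),
\]
where $k_{\rm NN}$ is the neural tangent kernel, normalized to have unit diagonal. We let $\phi(G)$ be a fixed multiple of $\nabla_\vartheta f_{\rm GNN}(G;\vartheta^0)$. The oracle therefore maximizes a linearized GNN with given weights.

\begin{theorem}[GNN Regret Bound]\label{thm:gnn}
Fix $d\ge2$ and $L$, and let $k=k_{\rm GNN}$. With width $m=\mathrm{poly}(T,\log(NK))$ and suitable $s,w$, Algorithm~\ref{alg:main} satisfies
\[
R_T\le C_{d,L}\,\min\Big\{T^{1-\frac1{2d}}\,\kappa^{\frac1{2d}},\ T^{1-\frac1{4d-2}}\Big\}\log^4T .
\]
\end{theorem}

The first term has the same exponent of $T$ as the bound of \cite{kkb}, and it holds for adversarial rewards. The second is independent of both $N$ and $|\cG|$. The width no longer depends on the smallest eigenvalue of the kernel matrix. The proof, in Appendix~\ref{app:gnn}, uses that graph features lie in the convex hull of node features.

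For example, let $\cG$ consist of all trees with $N$ nodes, degree at most four, and one-hot features from a fixed list of atom types. The oracle must maximize a sum of node scores, each determined by the labels of a node and its neighbors. Dynamic programming over the size of a subtree, the label of its root, and the label of the root's parent does this in polynomial time. The whole algorithm then runs in time $\mathrm{poly}(T,N)$, although $\cG$ has exponentially many elements.

\section{Lower Bounds}\label{sec:lower}

Without computational limits, $\log|\cG|$ in Corollary~\ref{cor:main} can be replaced by $\min\{\gamma_T,\log|\cG|\}$ for a fixed reward, by using GP-UCB on large domains. Efficient learners do not have this option. All lower bounds in this section use a fixed reward, exact features and observations in $\{-1,1\}$. The proofs are in Appendix~\ref{app:lower}.

\begin{theorem}[Oracle Lower Bound]\label{thm:oracle}
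Let $T\ge200$, $\log(1+T)\le\Gamma\le T$, $T^2\le K\le e^T$ and $2\le Q\le e^T$. There is a family of problems with $D\le65T$, $|\cG|\le K$ and $\gamma_T\le\Gamma$ with the following property. Every learner that makes at most $Q$ calls to an exact oracle has, on some member of the family,
\[
R_T\ge c\min\Big\{T,\ \sqrt{\frac{T\,\Gamma\log K}{\log T\,\log Q}}\Big\}.
\]
\end{theorem}

With Corollary~\ref{cor:main}, this shows that in this parameter range the oracle-efficient minimax regret is $\tilde\Theta(\min\{T,\sqrt{T\Gamma\log K}\})$, for fixed and adversarial rewards alike. The difficulty remains when the learner is given a full description of the domain.

\begin{theorem}[Computational Hardness]\label{thm:np}
To each Boolean formula $F$ of length $T\ge65$ one can associate a finite set $\cG_F$ of rational vectors in the unit ball, of dimension $\mathrm{poly}(T)$ and with the linear kernel, such that:
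\begin{enumerate}
\item[(a)] Given $F$ and a rational $q$, an exact maximizer of $\ip qx$ over $x\in\cG_F$ can be found in polynomial time.
\item[(b)] If $F$ has exactly one satisfying assignment, then $\gamma_T\le\log T$. Hence GP-UCB has regret $\tO(\sqrt T)$.
\item[(c)] Unless $\mathsf{NP}=\mathsf{RP}$, no randomized polynomial-time learner that is given $F$ guarantees $R_T\le T/2$ for all formulas in (b) and all rewards of norm at most $1$.
\end{enumerate}
\end{theorem}

The bound $\gamma_T\sqrt T$ becomes vacuous once $\gamma_T$ reaches $\sqrt T$. Statistically, this barrier can be removed by stronger regularization \cite{whitehouse}. For efficient learners it is real.

\begin{corollary}\label{cor:threshold}
Fix $a\in(0,1)$ and a constant $A$ that is large enough in terms of $a$. Consider all finite domains with exact features and $\gamma_n\le An^a$ for every $n$. On this class, the best regret of an oracle-efficient learner is $\tilde\Theta(T^{1/2+a})$ if $a\le1/2$, and $\Theta(T)$ if $a>1/2$. For a fixed reward, an unrestricted learner attains $\tO(T^{1/2+a/(1+a)})$.
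\end{corollary}

The information gain bound for the GNTK has $a=1-1/d\ge1/2$. The second term of Theorem~\ref{thm:gnn} therefore cannot be deduced from that bound alone.

\section{Conclusion}

On an implicitly given domain, the ability to maximize a known reward suffices for regret $\tO(\sqrt{T\gamma_T\log|\cG|})$, and in the worst case nothing better is possible in polynomial time. The Wills functional refines this guarantee. It also explains why averaging over nodes keeps graph bandits tractable on domains of any size.

Our guarantees are in expectation, and the polynomial running time has high degree, so the algorithm is not yet a practical one. The lower bounds use general kernels. We do not claim that the dependence on $|\cG|$ in Theorem~\ref{thm:gnn} is optimal for the GNTK. Natural next steps are a high-probability bound against adaptive adversaries for general kernels, and a method with only a few oracle calls per round.

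\newpage
\appendix
\numberwithin{equation}{section}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{The Wills Functional and Log-Concave Measures}\label{app:wills}

We use four known results. A random vector is isotropic if it has mean zero and identity covariance.

\begin{fact}[\cite{mcmullen,vitale}]\label{fact:mcmullen}
For every compact convex set $P$, $\cW(P)\le\E\max_{u\in P}\ip gu$.
\end{fact}

\begin{fact}[\cite{borell}]\label{fact:borell}
If $Y$ is log-concave, $\mathsf N$ is a seminorm and $\E\,\mathsf N(Y)\le\nu$ with $\nu>0$, then $\E\exp(\mathsf N(Y)/(C\nu))\le2$.
\end{fact}

\begin{fact}[Slicing theorem \cite{klartaglehec}, in the functional form of \cite{ball}]\label{fact:slicing}
There is a constant $C_0\ge1$ such that every log-concave density on $\R^\ell$ with covariance $S$ is bounded by $C_0^\ell\det(S)^{-1/2}$.
\end{fact}

\begin{fact}[\cite{eldanlehec,klartag}]\label{fact:el}
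If $Y$ is isotropic and log-concave on $\R^\ell$ and $\mathsf N$ is a seminorm, then $\E\,\mathsf N(Y)\le C\log(2\ell)\,\E\,\mathsf N(g)$.
\end{fact}

Fact~\ref{fact:el} is trivial for $\ell=1$. For $\ell\ge2$, Theorem~1 of \cite{eldanlehec} gives it for norms, and hence for seminorms, with the factor $C\sqrt{\log\ell}\,\sup\|A\|_F$. The supremum is over matrices $A=\E[\ip Y\theta YY^\top]$ with $\theta$ a unit vector and $Y$ isotropic and log-concave. By \cite{klartag}, the Poincar\'e constant of such a $Y$ is at most $C\log\ell$. Therefore
\[
\|A\|_F^2=\E[\ip Y\theta\,Y^\top AY]\le\mathrm{Var}(Y^\top AY)^{1/2}\le C\sqrt{\log\ell}\,\|A\|_F ,
\]
which gives the stated form.

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:split}}]
Monotonicity is immediate. Write $z=(z_1,z_2)\in E\oplus E^\perp$. For fixed $z_1$, choose $u=(u_1,u_2)\in P$ with $\|z_1-u_1\|=\dist(z_1,\Pi_EP)$. Then
\[
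\dist(z,P)^2\le\dist(z_1,\Pi_EP)^2+\|z_2-u_2\|^2 .
\]
Integrating over $z_2$ and then over $z_1$ proves $\cW(\Pi_EP)\le\cW(P)$.

Squared distances add over orthogonal products, so $\cW$ does too. In an orthonormal basis of $E$, we have $P_s\subset[-s,s]^{\dim E}\times\Pi_{E^\perp}P_s$. Each interval contributes $\log(1+2s/\sqrt{2\pi})\le\log(1+s)$, and Fact~\ref{fact:mcmullen} bounds the last factor.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:local}}]
We drop the subscript on $\mu$ and $\Sigma$.

(a) For each $z$, the map $v\mapsto-V_v(z)$ is a maximum of affine functions with slopes in $P_s$. It is convex and $s$-Lipschitz, and $\Phi$ inherits both properties, the first by H\"older's inequality. Taking $u=x$ in the definition of $V_v$ gives $\Phi(v)\ge\ip vx$.

(b) The function $V_v$ is a partial minimum of a jointly convex function. Its gradient $z-u_v(z)$ is $1$-Lipschitz, because the identity minus a convex projection is nonexpansive. Thus $0\preceq\nabla^2V_v\preceq I$ almost everywhere. Put $\xi=\nabla V_v(Z)=Z-u_v(Z)$. Since $\pi_v$ has Gaussian tails, integration by parts gives
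\begin{equation}\label{eq:ibp}
\E[(Z-\mu)\xi^\top]=I,\qquad \E[\xi\xi^\top]=\E\nabla^2V_v(Z)\preceq I .
\end{equation}
The first identity yields $\E[(Z-\mu)u_v(Z)^\top]=\Sigma-I$. For any $q$, Cauchy--Schwarz gives $\|q\|^2=\E[\ip q{Z-\mu}\ip q\xi]\le\|q\|_\Sigma\|q\|$. Hence $\Sigma\succeq I$.

(c) Expanding the square shows that $V_{v+\Delta}(z-\Delta)=V_v(z)-\ip\Delta z+\frac12\|\Delta\|^2$. Therefore
\[
\Phi(v+\Delta)=\Phi(v)+\ip\mu\Delta+\log\E e^{\ip\Delta{Z-\mu}}-\tfrac12\|\Delta\|^2 .
\]
The variable $\ip\Delta{Z-\mu}$ is centered and log-concave, with standard deviation $\sigma=\|\Delta\|_\Sigma$. By Fact~\ref{fact:borell}, its $j$th absolute moment is at most $2\,j!\,(C\sigma)^j$. Its exponential moment is thus at most $1+\sigma^2/2+2\sum_{j\ge3}(C\sigma)^j$. For a small enough $c_0$, this is at most $1+\sigma^2$ whenever $\sigma\le c_0$.

(d) By (a) and (c), every $\Delta$ with $\|\Delta\|_\Sigma\le c_0$ satisfies $\ip{v+\Delta}x\le\Phi(v)+\ip\mu\Delta+1$. Maximize $\ip\Delta{x-\mu}$ over these $\Delta$.
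\end{proof}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:rank}}]
Set $\tau=2\pi e^3C_0^2$. Let $E$ be spanned by the eigenvectors of $\Sigma_v$ with eigenvalue above $\tau$, and suppose that $\ell=\dim E\ge1$. Let $H$ be the differential entropy of $\Pi_EZ$, where $Z\sim\pi_v$. This vector is log-concave on $E$, so Fact~\ref{fact:slicing} gives
\[
H\ge\tfrac\ell2\log(\tau/C_0^2)=\tfrac\ell2\log(2\pi e)+\ell .
\]
On the other hand, $H$ is at most the cross-entropy with the density on $E$ proportional to $\exp(-\dist(\cdot,\Pi_EP_s)^2/2)$. By \eqref{eq:ibp}, $\E\dist(\Pi_EZ,\Pi_EP_s)^2\le\E\|\Pi_E\xi\|^2\le\ell$. Hence
\[
H\le\tfrac\ell2\log(2\pi)+\cW(\Pi_EP_s)+\tfrac\ell2\le\tfrac\ell2\log(2\pi e)+\cW(P_s).
\]
Comparing the two bounds gives $\ell\le\cW(P_s)$.
\end{proof}

\section{Information Gain Bounds}\label{app:gain}

\begin{proof}[\textbf{Proof of Proposition~\ref{prop:gain}}]
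Let $S_i=\sum_{j\le i}\phi(G_j)\phi(G_j)^\top$ and $\sigma_i^2(G)=\phi(G)^\top(I+S_i)^{-1}\phi(G)\le1$, where each $G_i$ maximizes $\sigma_{i-1}$. The matrix determinant lemma gives
\[
\sum_{i\le n}\log\big(1+\sigma_{i-1}^2(G_i)\big)=\log\det(I+S_n)\le2\hat\gamma_n .
\]
We have $\sigma_n(G)\le\sigma_{i-1}(G_i)$ for all $G$ and $i\le n$, and $\log(1+x)\ge2x/3$ on $[0,1]$. It follows that $\sigma_n^2(G)\le3\hat\gamma_n/n$.

Let $E_n$ be spanned by the eigenvectors of $S_n$ with eigenvalue above $1$. Then $\dim(E_n)\log2\le2\hat\gamma_n$ and $\dist(\phi(G),E_n)^2\le2\sigma_n^2(G)$. For the last claim, apply Proposition~\ref{prop:split}. The expected maximum of at most $K$ centered Gaussians with variance at most $\sigma^2$ is at most $\sigma\sqrt{2\kappa}$.
\end{proof}

\begin{lemma}[Approximate features]\label{lem:transfer}
Under \eqref{eq:features}, $\hat\gamma_n\le\gamma_n+1$ for $n\le T$. Moreover, every $f$ of RKHS norm at most $1$ can be written as $f=\ip\theta{\phi(\cdot)}+e$ with $\|\theta\|\le1$ and $\max_G|e(G)|\le T^{-2}$.
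\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:transfer}}]
The two Gram matrices $M$ and $\hat M$ of $n$ points satisfy $I+\hat M\preceq(1+nT^{-4})(I+M)$. Taking determinants proves the first claim.

The functions $\ip\theta{\phi(\cdot)}+e$ of the stated form make up a compact convex subset of $\R^{\cG}$. Its support function at $\alpha\in\R^\cG$ is
\[
\Big\|\sum_G\alpha_G\phi(G)\Big\|+T^{-2}\|\alpha\|_1\ \ge\ \Big(\sum_{G,G'}\alpha_G\alpha_{G'}k(G,G')\Big)^{1/2}\ \ge\ \sum_G\alpha_Gf(G).
\]
No hyperplane separates $f$ from this set, so $f$ belongs to it.
\end{proof}

\section{Proofs of Theorem~\ref{thm:design} and Theorem~\ref{thm:main}}\label{app:regret}

We first derive the regret bound from Theorem~\ref{thm:design}.

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
Since $R_T\le2T$, we may assume that $r\le T$ and $12\sqrt{w\log(T)/T}\le c_0$. In particular, $w\le T$ and $\eta\le1$. The increment $\Delta_t=\eta\bar y_ta_j$ always has $\|\Delta_t\|\le1$. Hence $\|v_t\|\le T$, Theorem~\ref{thm:design} applies in every round, and the algorithm is oracle-efficient.

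Fix $G^*$, and put $x^*=s\phi(G^*)$ and $\Psi(v)=\Phi(v)-\ip v{x^*}$. By Proposition~\ref{prop:local}(a), $\Psi$ is nonnegative, convex and $2s$-Lipschitz. Also $\Psi(0)\le w$. Let $\E_t$ denote expectation given the past, $f_t$, and the output of $\textsc{Design}(v_t)$. Put $\rho_t=f_t(G^*)-\E_tf_t(G_t)$. In Steps 1 and 2, assume that \eqref{eq:design} holds in round $t$, and write $\mu,\Sigma$ for $\mu_{v_t},\Sigma_{v_t}$.

\paragraph{Step 1 (Bias)}
Write $f_t=\ip{\theta_t}{\phi(\cdot)}+e_t$ as in Lemma~\ref{lem:transfer}. The first part of \eqref{eq:design} gives
\[
\rho_t\le\big(\ip{\theta_t}{x^*-\mu}+4\big)/s .
\]
Clipping changes the conditional mean of $y_t$ by at most $\int_{2\sqrt{\log T}}^\infty2e^{-u^2/2}du\le T^{-2}$. Given $j$, the mean of $\bar y_t$ is therefore within $2T^{-2}$ of $\ip{\theta_t}{x_j}/s$. The other two parts of \eqref{eq:design}, together with $rs\le T^2$, yield
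\[
\E_t\Delta_t=\frac\eta s(\theta_t+b_t),\qquad\|b_t\|_\Sigma\le C_2+3r\cdot2T^{-2}s\le C_2+6 .
\]
By Proposition~\ref{prop:local}(d), $|\ip{b_t}{x^*-\mu}|\le(C_2+6)(1+\Psi(v_t))/c_0$. The choice of $\beta$ now gives
\[
\ip{\E_t\Delta_t}{x^*-\mu}\ge\eta\rho_t-\beta\big(1+\Psi(v_t)\big).
\]

\paragraph{Step 2 (Stability)}
We have $\|\Delta_t\|_\Sigma\le12\eta r\sqrt{\log T}\le c_0$. Since $\E_t\bar y_t^2\le2$, we also have $\E_t\|\Delta_t\|_\Sigma^2\le18\eta^2r^2=18w/T$. Proposition~\ref{prop:local}(c) and Step 1 give
\begin{equation}\label{eq:onestep}
\E_t\Psi(v_t+\Delta_t)\le(1+\beta)\Psi(v_t)-\eta\rho_t+\beta+18w/T .
\end{equation}

\paragraph{Step 3 (Cumulative regret)}
If \eqref{eq:design} fails, we still have $\Psi(v_t+\Delta_t)\le\Psi(v_t)+2s$ and $\eta\rho_t\le2$. Thus \eqref{eq:onestep} holds with an extra term $2s+2\le3T$. This happens with probability at most $T^{-2}$. By convexity,
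\[
(1+\beta)\Psi(v_{t+1})\le\Psi(v_t+\Delta_t)+\beta\Psi(0).
\]
Taking expectations and using $w\ge1$,
\[
(1+\beta)\,\E\Psi(v_{t+1})\le(1+\beta)\,\E\Psi(v_t)-\eta\,\E\rho_t+2\beta w+21w/T .
\]
Sum over $t$, and use $\Psi\ge0$ and $\Psi(v_1)\le w$. This gives
\[
\sum_t\E\rho_t\le\frac{22w+3\beta wT}{\eta}=22\,r\sqrt{wT}+\frac{3C_3\,wT}{s}.\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:main}}]
We may assume that $\Gamma\kappa\le T$. Then $s=\sqrt{T\Gamma/\kappa}$ lies in $[1,T]$. Since $\hat\gamma_T\le2\Gamma$, Proposition~\ref{prop:gain} with $n=T$ allows the choice $w=C\Gamma\log T$. Substitute these values in Theorem~\ref{thm:main}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:design}}\label{app:design}

We use two subroutines, both proved in Appendix~\ref{app:helper}.

\begin{lemma}[Rounding]\label{lem:round}
Given $z$, $v$ and $\epsilon\in(0,1]$, one can compute a distribution on $s\phi(\cG)$ whose mean is within $\epsilon$ of $u_v(z)$. The running time, the number of oracle calls and the inverse tolerance are polynomial in $D$, $s$, $\|z+v\|$ and $1/\epsilon$.
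\end{lemma}

\begin{lemma}[Sampling]\label{lem:sample}
Let $\|v\|\le T$ and $\delta\in(0,1)$. One can draw a point whose law is within $\delta$ of $\pi_v$ in total variation. The norm of this point, the running time, the number of oracle calls and the inverse tolerance are polynomial in $T$, $D$ and $1/\delta$.
\end{lemma}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:design}}]
Write $\mu,\Sigma$ for $\mu_v,\Sigma_v$.

\paragraph{Step 1 (An ideal estimator)}
Let $Z\sim\pi_v$, and draw $X$ from the distribution that Lemma~\ref{lem:round} returns for $z=Z$ and $\epsilon=1$. Then $X$ takes at most $K$ values, $\|X\|\le s$, and $R=\E[X\mid Z]-u_v(Z)$ has norm at most $1$.

Let $\Pi$ project onto the eigenvectors of $\Sigma$ with eigenvalue above $\tau$. Its rank $\ell$ is at most $w$, by Proposition~\ref{prop:rank}. Define
\[
Y=\Pi\Sigma^{-1/2}(Z-\mu),\qquad b(x)=\E[Y\mid X=x].
\]
The vector $Y$ is isotropic and log-concave on the range of $\Pi$. Since $\E[b(X)X^\top]=\E[YX^\top]$, Proposition~\ref{prop:local}(b) gives
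\[
\Sigma^{1/2}-\E[b(X)X^\top]=\big[(I-\Pi)\Sigma^{1/2}+\Pi\Sigma^{-1/2}\big]-\E[YR^\top].
\]
The bracket has operator norm at most $\sqrt\tau$. The last term has operator norm at most $1$, by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:idealbias}
\big\|\Sigma^{1/2}-\E[b(X)X^\top]\big\|_\op\le\sqrt\tau+1 .
\end{equation}

\paragraph{Step 2 (Its size)}
If $b$ vanishes identically, \eqref{eq:ideal} below holds with $a=0$. Otherwise define the seminorm
\[
\mathsf N(y)=\max_{x:\,b(x)\ne0}\frac{|\ip{b(x)}y|}{\|b(x)\|}.
\]
For $b(x)\neq0$,
\[
\|b(x)\|=\E\Big[\frac{\ip{b(x)}Y}{\|b(x)\|}\,\Big|\,X=x\Big]\le\E[\mathsf N(Y)\mid X=x].
\]
Since $\mathsf N(y)\le\|y\|$, we have $\E\,\mathsf N(Y)\le\sqrt\ell$. Since $\mathsf N$ is a maximum over at most $2K$ unit vectors, Fact~\ref{fact:el} also gives $\E\,\mathsf N(Y)\le C\log(2\ell)\sqrt{\kappa}$. By Fact~\ref{fact:borell} and the conditional Jensen inequality,
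\[
\E e^{\|b(X)\|/\nu}\le2,\qquad\text{where }\nu=C\log T\sqrt{\min\{w,\kappa\}} .
\]
It follows that $\E[\|b(X)\|\mathbf 1\{\|b(X)\|>r\}]\le4\nu e^{-r/(2\nu)}$. For large enough $C_1$, this is at most $1/T\le1/s$. Set $a(x)=\Sigma^{-1/2}b(x)\mathbf 1\{\|b(x)\|\le r\}$. With \eqref{eq:idealbias} we obtain
\begin{equation}\label{eq:ideal}
\|a(x)\|_\Sigma\le r,\qquad\big\|\Sigma^{1/2}(I-\E[a(X)X^\top])\big\|_\op\le\sqrt\tau+2 .
\end{equation}

\paragraph{Step 3 (A finite sample)}
Draw $J=\lceil CT^2(D^2+r^2s^2)\rceil$ independent copies $(Z_j,x_j)$ of $(Z,X)$, and let $G^j$ be the graph that produced $x_j$. Let $\hat\Sigma$ be $I$ plus the empirical covariance of the $Z_j$.

By Fact~\ref{fact:borell}, $\E\|\Sigma^{-1/2}(Z-\mu)\|^4\le CD^2$. We also have $\|X\|\le s$, $\|\Sigma^{1/2}a(X)X^\top\|_F\le rs$ and $\Sigma\succeq I$. Finally $\|\E X-\mu\|\le1$, because $\E\nabla V_v(Z)=0$ implies $\E u_v(Z)=\mu$. By Chebyshev's inequality, with probability at least $1-T^{-2}/2$,
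\begin{equation}\label{eq:good}
\tfrac12\Sigma\preceq\hat\Sigma\preceq3\Sigma,\qquad
\Big\|\frac1J\sum_jx_j-\mu\Big\|\le2,\qquad
\Big\|\Sigma^{1/2}\Big(I-\frac1J\sum_ja(x_j)x_j^\top\Big)\Big\|_\op\le\sqrt\tau+3 .
\end{equation}

\paragraph{Step 4 (The convex program)}
The procedure $\textsc{Design}$ draws this sample using Lemmas~\ref{lem:round} and~\ref{lem:sample}, with $\delta=T^{-2}/(2J)$. By coupling, \eqref{eq:good} then holds with probability at least $1-T^{-2}$. The procedure returns a feasible point that solves, to additive error $1$,
\[
\min_{a_1,\dots,a_J}\Big\|\hat\Sigma^{1/2}\Big(I-\frac1J\sum_ja_jx_j^\top\Big)\Big\|_\op
\quad\text{subject to}\quad\|a_j\|_{\hat\Sigma}\le2r\ \text{ for all }j .
\]
In the variables $\hat\Sigma^{1/2}a_j$, this minimizes an $s$-Lipschitz convex function over a product of balls of radius $2r$. Projected subgradient descent does so in polynomial time.

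Since $\hat\Sigma\succeq I$, the output always has $\|a_j\|\le2r$. On the event \eqref{eq:good}, the choice $a_j=a(x_j)$ is feasible and has value at most $\sqrt3(\sqrt\tau+3)$. As $\Sigma\preceq2\hat\Sigma$, the output satisfies \eqref{eq:design} with $C_2=\sqrt2\,(\sqrt3(\sqrt\tau+3)+1)$.
\end{proof}

\subsection{Helper Lemmas}\label{app:helper}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:round}}]
Run the Frank--Wolfe method on $u\mapsto\frac12\|u-z-v\|^2$ over $P_s$, starting from a point returned by the oracle. The curvature constant is at most $4s^2$. By \cite[Theorem~1]{jaggi}, the objective is within $\epsilon^2/2$ of its minimum after $\mathcal O(s^2/\epsilon^2)$ steps, provided each linear subproblem is solved to additive error $c\epsilon^2$. Oracle tolerance $c\epsilon^2/(s(s+\|z+v\|))$ achieves this. By strong convexity, the final iterate is within $\epsilon$ of $u_v(z)$. It is an explicit convex combination of oracle answers.
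\end{proof}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:sample}}]
Consider the Langevin chain
\[
z_0=0,\qquad z_{i+1}=(1-h)z_i+h\,u_v(z_i)+\sqrt{2h}\,g_i ,
\]
with independent standard Gaussian vectors $g_i$, and output a uniformly chosen iterate among $z_1,\dots,z_M$. For a convex potential with $1$-Lipschitz gradient, \cite[Corollary~7]{durmus} shows that the output is within $\epsilon$ of $\pi_v$ in relative entropy if $h\le\min\{1,\epsilon/(2D)\}$ and $M\ge\E\|Z\|^2/(h\epsilon)$. By \eqref{eq:ibp}, $\E\|Z\|^2\le2s^2+2D$. Take $\epsilon=\delta^2/8$, so that the total variation error is at most $\delta/4$.

Now replace $u_v(z_i)$ by the mean computed in Lemma~\ref{lem:round}, with accuracy $\epsilon'$. By the chain rule, the relative entropy between the laws of the two trajectories is at most $Mh\epsilon'^2/4$. An inverse polynomial $\epsilon'$ makes their total variation distance at most $\delta/4$.

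Every iterate has norm at most $s+\sqrt{2h}\sum_i\|g_i\|$. By Markov's inequality, this is below a fixed polynomial with probability at least $1-\delta/2$. If an iterate exceeds that polynomial, stop and output $0$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gnn}}\label{app:gnn}

In this section constants may depend on $d$ and $L$. Let $\cX\subset\mathbb S^{d-1}$ be the set of aggregated node features that occur in $\cG$, so $|\cX|\le NK$. Put $\zeta=T^{-4}/\log(2NK)$.

\paragraph{Step 1 (Finite width)}
By \cite[Theorem~3.1]{arora}, width $m\ge C\epsilon^{-4}\log(C/\delta)$ makes the normalized empirical tangent kernel $\epsilon$-close to $k_{\rm NN}$ at any given pair of unit vectors, with probability $1-\delta$. Take $\epsilon=\zeta/2$ and a union bound over $\cX^2$. Let $\psi(h)$ be the normalized gradient at $h$, divided by $\sqrt{1+\zeta/2}$. For $m=\mathrm{poly}(T,\log(NK))$, with probability at least $1-1/T$,
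\[
\|\psi(h)\|\le1,\qquad|\ip{\psi(h)}{\psi(h')}-k_{\rm NN}(h,h')|\le\zeta\qquad\text{for all }h,h'\in\cX .
\]
The complementary event adds at most $2$ to the regret. On this event, $\phi(G)=\frac1N\sum_j\psi(\bar h_{G,j})$ satisfies \eqref{eq:features}.

\paragraph{Step 2 (The Wills functional)}
Since $P_s\subset s\conv\psi(\cX)$, it suffices to bound the Wills functional of the latter set. The information gain of $k_{\rm NN}$ on the sphere is at most $Cn^{1-1/d}\log(2n)$, by \cite[Theorem~4.1]{kkb} with $N=1$. Fix $n\le T$, and apply Lemma~\ref{lem:transfer} and Proposition~\ref{prop:gain} to $\psi$. We get a subspace $E$ of dimension at most $Cn^{1-1/d}\log T$ such that $A=\Pi_{E^\perp}\psi(\cX)$ has radius at most $Cn^{-1/(2d)}\sqrt{\log T}$.

The kernel $k_{\rm NN}(h,h')$ is an average of $L+1$ products with at most $L+1$ factors each \cite{arora}. Each factor is either the correlation $\varrho$ of the pre-activations in some layer, or $1-\arccos(\varrho)/\pi$. These correlations are at least $\ip h{h'}$. Hence $1-k_{\rm NN}(h,h')\le C\|h-h'\|$, and
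\[
\|\psi(h)-\psi(h')\|^2\le C\|h-h'\|+4\zeta .
\]
For $3\sqrt\zeta\le u\le2$, the set $A$ is therefore covered by $(C/u)^{2d}$ balls of radius $u$. For smaller $u$, $NK$ balls suffice. Dudley's entropy integral gives
\[
\E\max_{x\in A}\ip gx\le C\sqrt{\zeta\log(2NK)}+Cn^{-1/(2d)}\log T\le C'n^{-1/(2d)}\log T .
\]
With $s=n^{1-1/(2d)}$, Proposition~\ref{prop:split} allows the choice $w=Cn^{1-1/d}\log^2T$.

\paragraph{Step 3 (Tuning)}
Let $\kappa'=\min\{\kappa,T^{(d-1)/(2d-1)}\}$ and $n=\lceil T/\kappa'\rceil$. Then $\min\{n^{1-1/d},\kappa\}\le2\kappa'$ and $n\kappa'\le2T$. Both terms in Theorem~\ref{thm:main} are thus at most
\[
CTn^{-1/(2d)}\log^4T\le CT(\kappa'/T)^{1/(2d)}\log^4T .
\]
The two possible values of $\kappa'$ give the two terms in the theorem.\hfill$\square$

\section{Proofs of the Lower Bounds}\label{app:lower}

We identify actions with their feature vectors. An observation is $\pm1$ with mean $f(x)$, so the noise is $1$-sub-Gaussian. The relative entropy of a fair sign with respect to a sign of mean $y$ is
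\begin{equation}\label{eq:kl}
-\tfrac12\log(1-y^2)\le y^2\qquad\text{for }y^2\le1/2 .
\end{equation}
Both constructions hide one long action among many short ones. For $1\le\ell\le D$, let $\cM(\rho,\ell)\subset\R^D$ consist of all vectors that, for some integer $i\ge0$ with $4^i\le\ell$, have exactly $4^i$ nonzero entries, each equal to $\pm\rho2^{-i}$. These vectors have norm $\rho$, and there are fewer than $(2D+1)^\ell$ of them.

\begin{lemma}[Short actions]\label{lem:mask}
The function $H(q)=\max_{x\in\cM(\rho,\ell)}\ip qx$ satisfies
\[
H(q)\ge\frac{\rho\|q\|}{2\sqrt{\log(e\ell)+D/\ell}} .
\]
After one vector of norm at most $1$ is added to $\cM(\rho,\ell)$, the information gain satisfies
\[
\gamma_n\le\frac D2\log\Big(1+\frac{n\rho^2}D\Big)+\frac12\log(1+n)\le\frac{n\rho^2+\log(1+n)}2 .
\]
\end{lemma}

\begin{proof}[\textbf{Proof of Lemma~\ref{lem:mask}}]
Let $q_{(1)}\ge q_{(2)}\ge\dots$ be the absolute values of the entries of $q$. For $j\le\ell$, choose $i$ with $4^i\le j<4^{i+1}$. Then $H(q)\ge\rho2^iq_{(4^i)}\ge\rho\sqrt j\,q_{(j)}/2$. Thus $q_{(j)}^2\le4H(q)^2/(\rho^2\min\{j,\ell\})$ for all $j$. Summing over $j$ proves the first claim.

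For the second, use $\det(I+S+S')\le\det(I+S)\det(I+S')$ for positive semidefinite $S,S'$. The short actions contribute a matrix of trace at most $n\rho^2$. The added action contributes a matrix of rank at most one and trace at most $n$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:oracle}}]
Set
\[
\rho=\sqrt{\frac\Gamma T},\qquad\ell=\Big\lfloor\frac{\log K}{2\log T}\Big\rfloor,\qquad
D=\big\lceil64\max\{\Gamma,\ \ell\log(e\ell),\ \log(8Q)\}\big\rceil,
\]
and $\epsilon=\min\{1,\rho\sqrt{\ell/(16\log(8Q))}\}$. Then $D\le65T$ and $2D+1\le T^2$. Write $\cM=\cM(\rho,\ell)$.

For $u\in\{\pm D^{-1/2}\}^D$, problem $u$ has domain $\cM\cup\{\epsilon u\}$ and reward $f(x)=\ip ux$. The domain has at most $K$ elements, and $\gamma_T\le\Gamma$ by Lemma~\ref{lem:mask}. The action $\epsilon u$ has reward $\epsilon$, whereas $|f(x)|\le\rho\sqrt{\ell/D}\le\epsilon/2$ for $x\in\cM$.

The oracle returns a maximizer over $\cM$, chosen by a rule that does not depend on $u$, unless $\epsilon\ip qu>H(q)$. In that case it returns $\epsilon u$. Let $B_u$ be the event that the learner makes a query of this kind. For a fixed $q\ne0$ and a uniformly random $u$, Lemma~\ref{lem:mask} gives $H(q)\ge\rho\|q\|\sqrt{\ell/(8D)}$. By Hoeffding's inequality,
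\begin{equation}\label{eq:hide}
\Pr_u\big[\epsilon\ip qu>H(q)\big]\le\exp\Big(-\frac{\rho^2\ell}{16\epsilon^2}\Big)\le\frac1{8Q}.
\end{equation}

Consider two auxiliary experiments in which the oracle always answers from $\cM$. Under $\mathbb P_0$ the observations are fair signs. Under $\mathbb P_u$ they have mean $\ip ux$. Problem $u$ agrees with $\mathbb P_u$ until $B_u$ occurs, so $B_u$ has the same probability in both.

The law $\mathbb P_0$ does not depend on $u$. By \eqref{eq:hide}, the average of $\mathbb P_0(B_u)$ over $u$ is at most $1/8$. By \eqref{eq:kl} and the chain rule,
\[
\mathrm{KL}(\mathbb P_0\,\|\,\mathbb P_u)\le\E_0\sum_t\ip u{x_t}^2 ,
\]
where $x_t$ is the action played. The average of the right side over $u$ is $T\rho^2/D\le1/64$. By Pinsker's and Jensen's inequalities, some $u$ has $\mathbb P_u(B_u)\le1/8+\sqrt{1/128}<1/4$.

Outside $B_u$, every round costs at least $\epsilon/2$. Hence $R_T\ge3T\epsilon/8$. The claim follows since $\ell\ge\log K/(4\log T)$.
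\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:np}}]
Let $F$ have $n\le T$ variables. Let $p$ be the least power of $4$ that is at least $T^{14}$, and let $\mathbb F$ be the field with $p$ elements. Index the coordinates of $\R^D$, $D=p^2$, by $\mathbb F^2$. For an assignment $b\in\{0,1\}^n$, let $u_b$ be $p^{-1/2}$ times the indicator vector of
\[
\Big\{\Big(z,\ \sum_{i=1}^nb_iz^{i-1}\Big):z\in\mathbb F\Big\}.
\]
This is a rational unit vector, and $b$ can be recovered from it by interpolation. Define
\[
\cG_F=\cM(1/T,D)\cup\{u_b:b\text{ satisfies }F\}.
\]

(a) A maximizer over $\cM(1/T,D)$ is found by sorting the entries of $q$ by absolute value. To treat the other actions, let $q\neq0$ and $\alpha=T^{-2}$. Since $2\sqrt{2+\log D}\le T$, Lemma~\ref{lem:mask} gives $H(q)\ge\alpha\|q\|$. It suffices to list all $b$ with $\ip q{u_b}\ge\alpha\|q\|$ and test each of them against $F$.

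Let $S$ be the set of coordinates $j$ with $q_j^2\ge\alpha^2\|q\|^2/(4p)$, so $|S|\le4p/\alpha^2$. Suppose that the support of $u_b$ meets $S$ in $M$ points. The coordinates outside $S$ contribute at most $\alpha\|q\|/2$ to $\ip q{u_b}$, and those in $S$ contribute at most $\|q\|\sqrt{M/p}$. Every assignment that we must list therefore has
\[
M\ge p\alpha^2/4>\sqrt{n|S|},
\]
where the last step uses $p>64n/\alpha^6$. Given any $S\subset\mathbb F^2$, the algorithm of \cite{gs} lists all polynomials of degree at most $n$ that pass through more than $\sqrt{n|S|}$ points of $S$, in time polynomial in $|S|$ and $p$. This proves (a).

(b) By Lemma~\ref{lem:mask}, $\gamma_T\le(1/T+\log(1+T))/2\le\log T$. The regret of GP-UCB is $\tO(\gamma_T\sqrt T)$ \cite{chowdhury}.

(c) Suppose that such a learner exists. Let $b$ be the unique satisfying assignment of $F$, and take $f(x)=\ip{u_b}x$. Every action other than $u_b$ has reward at most $1/T$ in absolute value. Since $R_T\le T/2$, the learner plays $u_b$ with probability at least $1-1/(2(1-1/T))\ge0.49$.

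Now run the learner with fair signs as observations, which requires no knowledge of $b$. Stop both experiments at the first play of $u_b$. By \eqref{eq:kl} and Pinsker's inequality, they differ in total variation by at most $\sqrt{1/(2T)}\le0.09$. The simulation thus finds $b$ in polynomial time with probability at least $0.4$, and its answer can be checked. By the Valiant--Vazirani theorem \cite{vv}, such an algorithm for uniquely satisfiable formulas implies $\mathsf{NP}=\mathsf{RP}$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:threshold}}]
Constants may depend on $a$ and $A$.

\paragraph{Step 1 (Efficient upper bound)}
Only $a<1/2$ needs an argument. With the subspaces of Proposition~\ref{prop:gain}, let $F_j=E_T+E_{2T}+\dots+E_{2^jT}$. Then
\[
\Pi_{E_T^\perp}\phi(G)=\sum_{j\ge0}(\Pi_{F_{j+1}}-\Pi_{F_j})\phi(G).
\]
The $j$th term lies in a fixed subspace of dimension at most $3\gamma_{2^{j+1}T}$, and its squared norm is at most $6\gamma_{2^jT}/(2^jT)$. Hence
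\[
\E\max_G\ip g{\Pi_{E_T^\perp}\phi(G)}\le C\sum_{j\ge0}(2^jT)^{a-1/2}\le C'T^{a-1/2}.
\]
By Proposition~\ref{prop:split}, we may take $s=\sqrt T$ and $w=CT^a\log T$. Theorem~\ref{thm:main}, used with any $\kappa\ge w$, gives $R_T=\tO(T^{1/2+a})$. The algorithm then does not depend on $K$.

\paragraph{Step 2 (Efficient lower bound)}
Apply Theorem~\ref{thm:oracle} with $\Gamma=\log K=T^a$ and $Q=T^{\mathcal O(1)}$. For large $T$, its construction has $D\le65T^a$ and $\rho^2/D\le1/T$. Since $\log(1+x)\le x^a/a$, Lemma~\ref{lem:mask} gives $\gamma_n\le33n^a/a$ for every $n$. The hard problems therefore belong to the class when $A\ge33/a$. They force regret $\Omega(\min\{T,T^{1/2+a}/\log T\})$.

\paragraph{Step 3 (Unrestricted learners)}
Let $\gamma_T(\lambda)$ be the information gain of the kernel $k/\lambda$. By \cite[Theorem~2]{whitehouse}, GP-UCB with regularization $\lambda\ge1$ has regret
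\[
\tO\Big(\gamma_T(\lambda)\sqrt T+\sqrt{\lambda\gamma_T(\lambda)T}\Big).
\]
Take $n=\lceil T^{1/(1+a)}\rceil$ and $\lambda=T/n$, and split the Gram matrix along $E_n\oplus E_n^\perp$. The first part has rank at most $3\gamma_n$, and the second has trace at most $6T\gamma_n/n$. Thus $2\gamma_T(\lambda)\le3\gamma_n\log(1+T)+6\gamma_n$. Both $\gamma_T(\lambda)$ and $\lambda$ are $\tO(T^{a/(1+a)})$, which proves the claim.
\end{proof}

\end{document}
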